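# Safe Policy Improvement with a Sample Complexity Set by the Size of the Policy Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch Reinforcement Learning (Batch RL) learns from trajectories logged by a baseline policy. Its minimax theory charges for every state that the target policy visits, including those where the target agrees with the baseline. Soft baseline bootstrapping (Nadjahi et al., 2019) suggests that only changes should be charged, at a price set by the local counts. We prove that this principle yields the optimal sample complexity in finite-horizon MDPs with a known baseline and any countable state space. Our algorithm runs in nearly linear time. With high probability, it performs at least as well as the baseline and comes within $\widetilde O(\sqrt{K(\pi)+1/n})$ of every policy $\pi$. Here $n$ is the sample size, and $K(\pi)$ is a count-weighted squared Hellinger distance to the baseline, summed along the trajectory. The number of states does not appear, and the horizon appears only in a logarithm. In particular, a baseline that needs correcting in $k$ unknown states with coverage coefficient $C$ is corrected to accuracy $\varepsilon$ from $\widetilde O(kC/\varepsilon^2)$ trajectories. We show that this rate is optimal, and that it is unattainable from independent transitions even for $k=1$.

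## 1 Introduction

A Batch RL project usually starts from a system that already works. Its policy, the baseline, has produced a log of trajectories, and the task is to find where it can be improved. Safe Policy Improvement (SPI; Thomas et al., 2015; Petrik et al., 2016) adds the requirement that the result be, with high probability, no worse than the baseline.

The state space may be far larger than the log while the useful correction is small. The SPIBB family is designed for this situation. It copies the baseline where data are scarce (Laroche et al., 2019), or limits each change according to the local count (Nadjahi et al., 2019). Its guarantees control the possible loss, but do not determine how much data an improvement requires. The minimax theory does determine a sample complexity (Rashidinejad et al., 2021; Li et al., 2024), but one that is proportional to the number of states. Correcting a single decision is charged as much as learning the whole policy.

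We show that the number of states can be replaced by the size of the correction, with no polynomial cost in the horizon. One algorithm achieves this against all policies at once, without knowing where the baseline is wrong or how well those states are covered. A sparse correction costs its number of modified states. A dense one costs its squared Euclidean norm. When every state is modified, we recover the finite-horizon minimax rate of Li et al. (2024) up to logarithms.

The difficulty is that the value of a change depends on the states that follow it. Most of these may be poorly estimated, and the learner optimizes over many of them with the same data. Bounding their errors one at a time brings back both the number of states and the horizon. Our main technical result shows that, under a suitable penalty, these errors do not accumulate.

## 2 Background

### 2.1 Markov Decision Processes

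We consider an MDP with horizon $H$, a finite action set $\mathcal A$, and a countable state space $\mathcal X$ split into disjoint layers $\mathcal X_1=\{x_1\},\mathcal X_2,\dots,\mathcal X_H$. Playing $a$ in $x\in\mathcal X_h$ produces a reward $r$ and a state $x'\in\mathcal X_{h+1}$ from an unknown joint law. The last layer $\mathcal X_{H+1}=\{\bot\}$ is terminal. Rewards are nonnegative and sum to at most $1$ almost surely under every policy.

For a Markov policy $\pi$, we write $V^\pi$ for its value function and $\rho(\pi)=V^\pi(x_1)$ for its performance. Its visiting probabilities are $d^\pi(x)$ and $d^\pi(x,a)$.

The baseline $\pi_b$ is known. The dataset has two halves $\mathcal D_1$ and $\mathcal D_2$ of $n$ trajectories each, all drawn independently with $\pi_b$. The expected counts are
$$N(x)=n\,d^{\pi_b}(x),\qquad N(x,a)=N(x)\,\pi_b(a|x).$$
For a confidence level $\delta\in(0,1)$, we set $\ell=\log(20nH/\delta)$. The notation $\widetilde O$ hides logarithmic factors, none of which involves $|\mathcal X|$ or $|\mathcal A|$.

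### 2.2 Baseline Bootstrapping

Soft-SPIBB (Nadjahi et al., 2019) works in discounted MDPs. It optimizes in the estimated model under the constraint
$$\sum_a e(x,a)\,|\pi(a|x)-\pi_b(a|x)|\le\epsilon_0\quad\text{for all }x,\tag{1}$$
where $e$ scales as the inverse square root of the count. Its first guarantee allows a loss of $\epsilon_0$ times the effective horizon, in units of the maximal value, for policies with nonnegative estimated advantage. Its second guarantee covers all constrained policies, but assumes that uncertainty grows slowly along baseline trajectories. Scholl et al. (2022) showed that this assumption fails in simple MDPs.

Sharma et al. (2025) plan in a semi-MDP on frequently visited states and obtain loss bounds that do not scale with the full state space. Mou and Qian (2024) use a similar reduction to analyse the evaluation of the logging policy, with remainders polynomial in the horizon. We borrow this reduction.

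### 2.3 Minimax Rates

Pessimistic algorithms subtract an uncertainty penalty at every step (Rashidinejad et al., 2021; Xie et al., 2021; Yin and Wang, 2021). With $S$ states per layer and coverage coefficient $C$, the optimal number of trajectories is $\widetilde\Theta(SHC/\varepsilon^2)$ in our normalization (Li et al., 2024). The horizon-free bounds of Ren et al. (2021) require time-homogeneous dynamics and coverage of all state-action pairs.

In large state spaces, coverage and realizability do not in general suffice for learning or evaluation (Foster et al., 2022; Jia et al., 2024). For contextual bandits, PAC-Bayesian bounds depend on a distance to the logging policy (London and Sandler, 2019). They use importance weights, whose variance can be exponential in $H$ for MDPs.

## 3 Safe Policy Improvement with Hellinger Baseline Bootstrapping

We modify the measure of change in (1) in two ways. It becomes quadratic for small changes, and it is summed along the trajectory.

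**Definition 1.** The *local cost* of $\pi$ at $x$ and the *size* of $\pi$ are
$$\kappa_x(\pi)=\min_{j\in\{0,1\}}\sum_{a}\frac{\big(\sqrt{\pi(a|x)}-j\sqrt{\pi_b(a|x)}\big)^2}{\max\{N(x,a),1\}},\qquad K(\pi)=\sum_x d^\pi(x)\,\kappa_x(\pi).$$

The choice $j=1$ prices an adjustment of the baseline, and $j=0$ prices its replacement. A state where $\pi$ agrees with $\pi_b$ costs nothing, however rarely it is visited.

### 3.1 Theoretical bounds

The algorithm, Hellinger-SPIBB, is described in Section 3.2. Proofs are in Appendix A.

**Theorem 1.** *There is an absolute constant $c$ such that, for every MDP, baseline, $n$ and $\delta$, the output $\hat\pi$ of Hellinger-SPIBB satisfies, with probability at least $1-\delta$,*
$$\rho(\hat\pi)\ge\rho(\pi_b)\qquad\text{and}\qquad \rho(\hat\pi)\ge\rho(\pi)-c\,\ell^2\sqrt{K(\pi)+\frac1n}\quad\text{for all policies }\pi.$$

**Corollary 1.** *On the same event, the following bounds hold for all $\pi$, all $k\ge1$ and all $C\ge1$.*

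*(a) Sparse changes. Suppose that $\pi$ agrees with $\pi_b$ outside $k$ states. Suppose that on these states it is deterministic and satisfies $d^\pi(x,a)\le C\,d^{\pi_b}(x,a)$. Then*
$$\rho(\pi)-\rho(\hat\pi)\le c\,\ell^2\sqrt{2kC/n}.$$

*(b) Dense changes. Suppose that $\pi(a|x)=(1+w(x,a))^2\,\pi_b(a|x)$ with $w\ge-1$, and that $d^\pi(x)\le C\,d^{\pi_b}(x)$ wherever $w(x,\cdot)\ne0$. Then*
$$\rho(\pi)-\rho(\hat\pi)\le c\,\ell^2\sqrt{(C\|w\|_2^2+1)/n}.$$

*(c) Soft-SPIBB changes. Suppose that $\pi_b\ge p>0$ everywhere and that $\pi$ satisfies (1) with $e=\max\{N,1\}^{-1/2}$. Then*
$$\rho(\pi)-\rho(\hat\pi)\le c\,\ell^2\sqrt{H\epsilon_0^2/p+1/n}.$$

*Remark 1.* Part (a) with $k=SH$ is the minimax rate of Section 2.3. The refinement of Li et al. (2024), with $C_{\rm clip}=\max_{x,a}\min\{d^\pi(x,a),1/S\}/d^{\pi_b}(x,a)$, also follows: a deterministic $\pi$ has
$$K(\pi)\le \frac{C_{\rm clip}}n\sum_x\big(1+Sd^\pi(x)\big)\le \frac{2SHC_{\rm clip}}n.$$
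Their algorithm does not need to know $\pi_b$, whereas ours does.

*Remark 2.* Part (a) does not follow from freezing the rare states and applying the minimax bound to the others. One would keep the states of probability above $\varepsilon/(kC)$. There may be $HkC/\varepsilon$ of them, so this route leads to $HkC^2/\varepsilon^3$ trajectories.

*Remark 3.* Part (c) shows that small changes add in quadrature. For fixed $p$, their cost grows as $\sqrt H$.

### 3.2 Algorithm

**Decision states and options.** Let $\tau=16\ell$, and let $\hat N(x)$ be the count of $x$ in $\mathcal D_1$. For $o\subseteq\mathcal A$, put $b(o|x)=\sum_{a\in o}\pi_b(a|x)$ and $\hat N(x,o)=\hat N(x)\,b(o|x)$. The *decision states* are $G=\{x:\hat N(x)\ge\tau\}$. The baseline is kept everywhere else.

At $x\in G$, let $\mathcal B(x)=\{a:\hat N(x,\{a\})<\tau\}$ be the set of rare actions. We partition $\mathcal A$ into *options*:

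- Each action outside $\mathcal B(x)$ forms an option.
- If $\hat N(x,\mathcal B(x))\ge\tau$, then $\mathcal B(x)$ is one more option. Otherwise it is merged into any one of the others.

Every option thus has $\hat N(x,o)\ge\tau$. Playing $o$ means drawing from $\pi_b(\cdot|x)$ conditioned on $o$.

**Excursions.** An *excursion* from a pair $z=(x,o)$ plays $o$ and then follows $\pi_b$ until the next state $y\in G\cup\{\bot\}$. Its outcome is $(R,y)$, where $R$ is the reward collected on the way. We keep the outcomes $(R_i,y_i)$ of the first $m(z)=2\lfloor\hat N(z)/8\rfloor$ excursions from $z$ in $\mathcal D_2$. Fixing the sample sizes from the other half of the data follows Li et al. (2024).

**Planning.** For a distribution $q$ over the options at $x$, let
$$\hat\kappa_x(q)=\min_{j\in\{0,1\}}\sum_o\frac{\big(\sqrt{q(o)}-j\sqrt{b(o|x)}\big)^2}{\hat N(x,o)}.$$
Given $\beta\in(0,1/4]$, set $\lambda=c_0\ell^4/\beta$ for an absolute constant $c_0$. Starting from $\hat U(\bot)=0$, compute backwards
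$$\hat Q(z)=\frac1{m(z)}\sum_{i\le m(z)}\big(R_i+\hat U(y_i)\big),\qquad \hat U(x)=\max_q\Big\{\sum_o q(o)\hat Q(x,o)-\lambda\hat\kappa_x(q)\Big\}.\tag{2}$$
The policy $\hat\pi_\beta$ plays a maximizing $q$ at each decision state. The regularization weakens as the count grows, as in the count-based temperatures of Hu et al. (2021).

> **Pseudo-code 1: Hellinger-SPIBB**
>
> **Input:** $\pi_b$, $\mathcal D_1$, $\mathcal D_2$, $\delta$.
>
> 1. Build the decision states, options and excursions. If $n<\tau$, or some pair $z$ has fewer than $m(z)$ excursions, return $\pi_b$.
> 2. For each $\beta\in\{1/4,1/8,\dots\}$ with $\beta\ge1/n$, solve (2) and set $\underline\rho_\beta=\hat U(x_1)-3\beta-\lambda/n$.
> 3. Select the $\beta$ with the largest $\underline\rho_\beta$. Let $\bar\rho$ be the mean return in $\mathcal D_1$.
> 4. Return $\hat\pi_\beta$ if $\underline\rho_\beta\ge\bar\rho+\sqrt{\ell/n}$, and $\pi_b$ otherwise.

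The last step is a safety test in the manner of Thomas et al. (2015).

**Complexity analysis.** For $j=0$, the maximum in (2) is attained at a single option. For $j=1$, the objective is concave and its maximizer is
$$q(o)=b(o|x)\,\Big[1+\big(\mu-\hat Q(x,o)\big)\hat N(x,o)/\lambda\Big]^{-2},$$
where $\mu$ is the unique number that makes all brackets positive and $\sum_oq(o)=1$. The algorithm therefore uses $O(nH(|\mathcal A|+\log n))$ arithmetic operations, plus one monotone scalar equation for each decision state and each $\beta$.

### 3.3 Why the errors do not accumulate

The proof has three ingredients.

First, we compare estimated and true values through a slightly convex function. Its Jensen gap pays for the sampling noise at each step (Lemma 2). This is an exponential form of the total-variance argument of Azar et al. (2013).

Second, we show that small independent perturbations of the baseline, applied at all states at once, barely change its visiting probabilities, whatever the horizon (Lemma 3). These perturbations can therefore serve as a prior in a PAC-Bayesian change of measure (see Catoni, 2007).

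Third, we represent the learned policy as a random flow whose mass at each node is capped near the expected count there. A potential argument shows that the mass lost to the caps is quadratic in the policy change, so the Hellinger penalty pays for it (Proposition 1).

## 4 Lower Bounds

The first bound is the usual contextual-bandit construction (see Rashidinejad et al., 2021). It shows that Corollary 1(a) is optimal up to logarithms, and that the dependence on $K(\pi)$ in Theorem 1 is optimal in the worst case.

**Theorem 2.** *Let $k\ge1$, $C\ge2$ and $n\ge kC$. For every algorithm, there are an MDP, a baseline, and a policy $\pi$ as in Corollary 1(a), with $K(\pi)\le kC/n$, such that*
$$\rho(\pi)-\rho(\hat\pi)\ge\tfrac1{64}\sqrt{kC/n}$$
*with probability at least $1/7$.*

Much of Batch RL theory models the data as independent transitions. The second bound, close in spirit to those of Foster et al. (2022), shows that Theorem 1 has no analogue in that model.

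**Theorem 3.** *Let $S$ be even and $H=\lceil\log_2(5S)\rceil+2$. Suppose that an algorithm receives, for each layer, $n\le S/4$ independent transitions whose state-action pairs are drawn from $d^{\pi_b}$. There are an MDP with at most $S$ states per layer, a baseline, and a policy $\pi$ as in Corollary 1(a) with $k=1$ and $C=2$, such that $\mathbb E[\rho(\pi)-\rho(\hat\pi)]\ge0.45$.*

On these instances, constant accuracy requires $\Omega(S)$ independent transitions. By Theorem 1, a number of trajectories polylogarithmic in $H$ is enough.

## 5 Conclusion

With trajectory data and a known baseline, the sample complexity of finite-horizon Batch RL is governed by the size of the policy change. A count-weighted soft penalty attains it for sparse and dense changes simultaneously, and exact safety adds only a term of order $\sqrt{\ell/n}$.

The result concerns rates: its constants are large and have not been optimized. Safety is guaranteed for the expected return from the initial state. A discounted MDP can be truncated and unrolled, but its counts are then indexed by time. We have not proved the same bound with counts pooled across time, and we leave that question open.

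## A Proofs

### A.1 Preliminaries

We take $c_0=10^{13}$. Note that $\ell>2$ and $nHe^{-\ell}=\delta/20$. Theorem 1 is trivial if $n<\tau$, so we assume $n\ge\tau$, which gives $x_1\in G$.

We use the inequalities of Chernoff, Hoeffding and Pinsker. We also use the Donsker–Varadhan inequality: for probability measures $\nu,\nu'$ and bounded $F$,
$$\mathbb E_{\nu'}F\le \mathrm{KL}(\nu'\|\nu)+\log\mathbb E_\nu e^F.$$

Delete the states that no policy reaches. Let $V_{\max}(x)\le1$ be the essential supremum of the return from $x$ under the uniform policy. Every transition from $x$ satisfies $r+V_{\max}(x')\le V_{\max}(x)$ almost surely, and the same then holds for every excursion. Since $q=b(\cdot|x)$ has zero penalty, backward induction places every value function used below between $0$ and $V_{\max}$. Hence all backup targets, such as $R+\hat U(y)$, lie in $[0,1]$.

**Lemma 1.** *With probability at least $1-\delta/20$, we have $N(x)/2\le\hat N(x)\le2N(x)$ for all $x\in G$, and $N(x)<2\tau$ for all $x\notin G$.*

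*Proof.* Write $N=N(x)$. If $N\ge\tau/2$, Chernoff's bounds give
$$\mathbb P\big(\hat N(x)\notin[N/2,2N]\big)\le2e^{-\tau/16}\le Ne^{-\ell}.$$
If $N<\tau/2$, then, since $t^{\tau-1}e^{-t}$ increases on $[0,\tau/2]$,
$$\mathbb P\big(\hat N(x)\ge\tau\big)\le e^{-N}(eN/\tau)^\tau\le(2N/\tau)(\sqrt e/2)^\tau\le Ne^{-\ell}.$$
Sum over $x$, using $\sum_xN(x)=nH$. ∎

Until the end of Lemma 5, we condition on a sample $\mathcal D_1$ in this event.

**Independent excursions.** By the Markov property, $\mathcal D_2$ can be generated as follows. Draw an infinite i.i.d. sequence of excursions for each pair $z=(x,o)$, independently across pairs. Each visit to $z$ consumes the next unused excursion.

We analyse (2) on the first $m(z)$ terms of these sequences. With $N(z)=N(x)b(o|x)$, we have
$$N(z)\ge\tau/2,\qquad N(z)/16\le m(z)\le N(z)/2.$$
A given pair is visited fewer than $m(z)$ times with probability at most $e^{-N(z)/8}\le e^{-\ell}$, and there are at most $nH/\tau$ pairs. So the analysed computation coincides with the algorithm's, except with probability $\delta/20$.

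**The graph.** Let $\mathcal V$ consist of the decision states and the pairs. Define $T(x,(x,o))=b(o|x)$. Let $T(z,y)$ be the probability that an excursion from $z$ ends at $y\in G$. All other entries of $T$ are zero. The matrix $T$ is substochastic, its graph is acyclic, and
$$|\mathcal V|\le nH,\qquad 1\le N(v)\le n,\qquad N(v)=\sum_uN(u)T(u,v)\quad\text{for }v\ne x_1.\tag{3}$$

Given numbers $|\zeta_{x,o}|\le1/4$, define the perturbed baseline
$$b^\zeta(o|x)=b(o|x)\,(1+\zeta_{x,o}-\bar\zeta_x),\qquad\bar\zeta_x=\sum_ob(o|x)\zeta_{x,o}.$$
Let $T^\zeta$ be $T$ with $b$ replaced by $b^\zeta$, and let $d^\zeta$ be its visiting probabilities from $x_1$.

### A.2 Error bounds

**Lemma 2.** *Let $f(t)=at+\beta t^2$ be $2$-Lipschitz on $[0,1]$, with $0<\beta\le1/4$. Let $\bar X$ be the mean of an even number $m$ of i.i.d. copies of $X\in[0,1]$. For $0\le\theta\le\beta m/8$,*
$$\mathbb E\,e^{\theta f(\bar X)}\le e^{\theta\,\mathbb Ef(X)}.$$

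*Proof.* By convexity, $f(\bar X)$ is at most the mean of $m/2$ independent copies of $Z=f((X_1+X_2)/2)$. With $\sigma^2=\operatorname{Var}X$,
$$\mathbb EZ=\mathbb Ef(X)-\beta\sigma^2/2,\qquad\operatorname{Var}Z\le2\sigma^2,\qquad|Z-\mathbb EZ|\le2.$$
Put $u=2\theta/m\le\beta/4$. Since $e^t\le1+t+t^2$ for $t\le1$,
$$\log\mathbb Ee^{uZ}\le u\,\mathbb EZ+2u^2\sigma^2\le u\,\mathbb Ef(X).$$
Multiply by $m/2$. ∎

**Lemma 3.** *Let the $\zeta_{x,o}$ be independent and centred, with $|\zeta_{x,o}|\le s\le1/4$. Let $x^*\in G$, $d=d^{\pi_b}(x^*)$ and $\alpha\in(0,1]$. Then*
$$\mathbb P\big(|d^\zeta(x^*)-d|>\alpha d\big)\le2\exp\Big(-\frac{\alpha^2}{96\,s^2\log(1+1/d)}\Big).$$

*Proof.* Number the decision states by nondecreasing layer, and let $j$ be the index of $x^*$. Let $f(v)$ be the probability of visiting $x^*$ from $v$ under $T^\zeta$, with $f(\bot)=0$. Put
$$\varphi(t)=(t+d)\log(1+t/d)-t,\qquad\ell_d=\log(1+1/d).$$
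On $[0,1]$, $\varphi$ is convex, with $\varphi(0)=0$ and $0\le\varphi'\le\ell_d$.

For $i\le j$, let $Z_i$ be the first decision state of index at least $i$ on an unperturbed trajectory, or $\bot$ if there is none. Averaging over this trajectory only, set
$$F_i=\mathbb Ef(Z_i),\qquad S_i=\mathbb E\varphi(f(Z_i)).$$
These depend only on the perturbations at states of index at least $i$. Moreover $F_j=d$, $F_1=d^\zeta(x^*)$, $S_j\le d\ell_d$ and $S_i\ge0$.

Reveal the perturbations in decreasing order of index. For the state $x$ of index $i<j$, write
$$p=d^{\pi_b}(x),\quad\bar f=\sum_ob(o|x)f(x,o),\quad D=\sum_ob(o|x)\,|f(x,o)-\bar f|,\quad a=\bar f+d.$$
The variable
$$\Delta=f(x)-\bar f=\sum_ob(o|x)\,\zeta_{x,o}\,(f(x,o)-\bar f)$$
is conditionally centred and satisfies $|\Delta|\le sD$. Also $F_i-F_{i+1}=p\Delta$.

Pinsker's inequality, applied to the distributions $b(o|x)(f(x,o)+d)/a$ and $b(o|x)$, gives
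$$\sum_ob(o|x)\varphi(f(x,o))\ge\varphi(\bar f)+D^2/(2a).$$
The inequality $\log(1+t)\le t$ gives $\varphi(\bar f+\Delta)\le\varphi(\bar f)+\varphi'(\bar f)\Delta+\Delta^2/a$. Applying Jensen's inequality to the transition out of $(x,o)$, we obtain
$$S_i-S_{i+1}\le p\Big[\varphi(\bar f+\Delta)-\sum_ob(o|x)\varphi(f(x,o))\Big]\le p\Big[\varphi'(\bar f)\Delta-\frac{D^2}{4a}\Big].$$

Stop the process when $|F_i-d|>\alpha d$ for the first time. Until then, $pa\le F_{i+1}+d\le3d$. Let
$$A=\frac{\alpha}{2\ell_d},\qquad w=\frac{pD}d,\qquad M_i^\pm=\frac{\pm F_i+AS_i}d.$$
The bounds above give $M_i^\pm-M_{i+1}^\pm\le X^\pm-Aw^2/12$, where $X^\pm$ is conditionally centred and $|X^\pm|\le2sw$. By Hoeffding's lemma, the stopped process $\exp(uM_i^\pm)$ is a supermartingale for $u=A/(24s^2)$.

If the process stops at $i$, then $M_i^\pm-M_j^\pm\ge\alpha-A\ell_d=\alpha/2$ for one of the two signs. By Markov's inequality, this has probability at most $2e^{-u\alpha/2}$. ∎

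### A.3 The errors do not accumulate

**Proposition 1.** *Let $Y$ be a bounded random function on $\mathcal V$. For each pair $z$, put $\xi(z)=Y(z)-\sum_yT(z,y)Y(y)$. Let $\Lambda=10^{10}\ell^4$, and assume the following.*

*(A) For all deterministic weights $0\le\theta(z)\le2N(z)$, we have $\mathbb E\exp\big(\sum_z\theta(z)\xi(z)\big)\le1$.*

*(B) Almost surely, each $x\in G$ has a distribution $q$ over options and a $j\in\{0,1\}$ such that*
$$Y(x)\le\sum_oq(o)Y(x,o)-\frac{\Lambda}{N(x)}\sum_o\Big(\sqrt{q(o)/b(o|x)}-j\Big)^2.$$

*Then, with probability at least $1-e^{-\ell}$, we have $N(v)Y(v)\le8\ell$ for all $v\in\mathcal V$.*

*Proof.* Set
$$L=8\ell,\qquad\alpha=\frac1{100\ell},\qquad s=\frac1{2000\ell^2},\qquad c_v=1+N(v)^{-1/\ell}\in[1+1/e,\,2].$$

**Step 1: random flows.** Let $\omega$ consist of a number $\upsilon_v\in[0,1)$ and a bit $\chi_v$ for each node, and a real number $g_{x,o}$ for each pair. Put $\zeta=s\sin g$.

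Given a source $v_0\in\mathcal V$, define an inflow $I$ and a weight $W$ in topological order. The inflow is $I(v_0)=N(v_0)/2$ at the source, and
$$I(v)=\sum_u(1-\chi_u)\,W(u)\,T^\zeta(u,v)$$
at every other node. The weight is
$$W(v)=\begin{cases}\tfrac12N(v)\,\mathbf 1\{\upsilon_v<2I(v)/N(v)\}&\text{if }I(v)\le N(v)/2,\\[2pt] \min\{I(v),\,c_vN(v)\}&\text{otherwise.}\end{cases}$$
Thus small inflows are rounded at random and large ones are capped. Call $v$ *active* if $W(v)>0$. An active node has $N(v)/2\le W(v)\le2N(v)$, and is either $v_0$ or a descendant of $v_0$. Set $\theta_\omega(z)=(1-\chi_z)W(z)$.

Under the prior $\nu$, all coordinates of $\omega$ are independent: $\upsilon_v$ is uniform, $\chi_v$ is Bernoulli with mean $e^{-\ell}$, and $g_{x,o}$ is standard normal. Apply (A), Fubini's theorem, Markov's inequality and a union bound over sources. With probability at least $1-|\mathcal V|e^{-2\ell}\ge1-e^{-\ell}$, every source satisfies $\mathbb E_\nu\exp\langle\theta_\omega,\xi\rangle\le e^{2\ell}$.

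Fix a realization of $Y$ in this event. For every source and every law $\nu'$,
$$\mathbb E_{\nu'}\langle\theta_\omega,\xi\rangle\le\mathrm{KL}(\nu'\|\nu)+2\ell.\tag{4}$$

We now argue by backward induction. Fix $v_0$, and assume that $N(v)Y(v)\le L$ at all its strict descendants. Let $\widetilde Y(v)$ be $Y(v)$ clipped to $[-L/N(v),L/N(v)]$. Call $v$ *stopped* if $N(v)Y(v)\le-L$. Then $Y\le\widetilde Y$ at strict descendants of $v_0$, and $\widetilde Y\le Y$ at nodes that are not stopped. It suffices to prove $N(v_0)\widetilde Y(v_0)<L$.

**Step 2: reduction to small changes.** Let $x$ be a decision state that is not stopped, and is $v_0$ or one of its descendants. We claim that there is a vector $\sigma_x=(\sigma_{x,o})_o$ with $\|\sigma_x\|_\infty\le s/2$ and
$$\widetilde Y(x)\le\sum_ob^\sigma(o|x)\,\widetilde Y(x,o)-\frac{\Lambda\|\sigma_x\|_2^2}{144\,N(x)}.\tag{5}$$

Write $y=N(x)\widetilde Y(x)\in(-L,L]$ and $y_o=N(x,o)\widetilde Y(x,o)\in[-L,L]$. With $t_o=q(o)/b(o|x)$, assumption (B) gives
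$$y\le\sum_ot_oy_o-\Lambda\sum_o(\sqrt{t_o}-j)^2.$$
If $j=0$, the right side is at most $(L-\Lambda)\sum_ot_o\le-L$, because $\sum_ot_o\ge1$. This is impossible, so $j=1$.

Let $t'_o$ be $t_o$ clipped to $[1-s/4,1+s/4]$, and put
$$D=\sum_o(\sqrt{t_o}-1)^2,\qquad r=\sum_o|t_o-t'_o|,\qquad Z=\sum_ob(o|x)\,t'_o.$$
Whenever $|t-1|\ge s/4$,
$$(\sqrt t-1)^2\ge\frac{(t-1)^2}{4+2|t-1|}\ge\frac{s\,|t-1|}{24}.$$
Hence $r\le24D/s$. Also $|Z-1|\le\min\{r,s/4\}$. Since $\Lambda\ge96L/s$,
$$Zy\le y+Lr\le\sum_ot'_oy_o+2Lr-\Lambda D\le\sum_ot'_oy_o-\Lambda D/2.$$

Set $\sigma_{x,o}=(t'_o-1)/Z$. Then $1+\sigma_{x,o}-\bar\sigma_x=t'_o/Z$ and $|\sigma_{x,o}|\le s/2$. Moreover $|\sigma_{x,o}|\le6|\sqrt{t_o}-1|$, so $\|\sigma_x\|_2^2\le36D$. Dividing the last display by $ZN(x)$, with $Z\le2$, proves (5).

**Step 3: the posterior.** Let $h_{x,o}=\arcsin(\sqrt e\,\sigma_{x,o}/s)$. Then $|h_{x,o}|\le3|\sigma_{x,o}|/s$. For a standard normal $g^0$,
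$$\mathbb E[s\sin(g^0+h_{x,o})]=s\,e^{-1/2}\sin h_{x,o}=\sigma_{x,o}.$$

Define $\nu'$ as follows. Draw independent uniforms $\upsilon_v$ and independent standard normals $g^0_{x,o}$, and process the nodes in topological order.

- Set $\chi_v=1$ exactly when $v$ is active and stopped.
- Call a decision state *steered* if it is active and not stopped. Set $g_x=g_x^0+h_x$ at steered states, and $g_x=g^0_x$ elsewhere.

Define, with expectations under $\nu'$,
$$J=\mathbb E\sum_v\chi_v,\qquad\Sigma=\mathbb E\sum_{x\text{ steered}}\|\sigma_x\|_2^2,\qquad\Gamma=\mathbb E\sum_v\frac{(I(v)-c_vN(v))_+}{N(v)}.$$
We have $-|\mathcal V|\log(1-e^{-\ell})\le1$, so the chain rule for relative entropy gives
$$\mathrm{KL}(\nu'\|\nu)\le1+\ell J+\frac9{2s^2}\Sigma.\tag{6}$$

Multiply the definition of $I(v)$ by $\widetilde Y(v)$ and sum over $v$. Rearranging gives
$$\tfrac12N(v_0)\widetilde Y(v_0)=\sum_v\big(I(v)-W(v)\big)\widetilde Y(v)+\sum_vW(v)\Big[\widetilde Y(v)-(1-\chi_v)(T^\zeta\widetilde Y)(v)\Big].$$
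The rounding is unbiased, so the first sum has expectation at most $L\Gamma$. In the second sum, only active nodes contribute:

- A stopped node contributes at most $-L/2$.
- A pair $z$ that is not stopped contributes at most $\theta_\omega(z)\xi(z)$.
- At a steered state $x$, the conditional mean of $b^\zeta(\cdot|x)$ is $b^\sigma(\cdot|x)$. By (5), its conditional mean contribution is at most $-\Lambda\|\sigma_x\|_2^2/288$.

Combining these with (4) and (6),
$$\tfrac12N(v_0)\widetilde Y(v_0)\le2\ell+1+L\Gamma+\Big(\ell-\frac L2\Big)J+\Big(\frac9{2s^2}-\frac\Lambda{288}\Big)\Sigma.\tag{7}$$

**Step 4: the mass lost to the caps.** We show that
$$\Gamma\le1200\,\ell\,\Sigma+1/L.\tag{8}$$

Let $\zeta^0=s\sin g^0$ and $N^0=n\,d^{\zeta^0}$. Let $\mathcal E$ be the event that $|N^0(x)/N(x)-1|\le\alpha$ for all $x\in G$. The entries of $\zeta^0$ are independent and centred, and $\log(1+n)\le\ell$. Lemma 3 therefore gives $\mathbb P(\mathcal E^c)\le2nHe^{-4\ell}$.

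By (3), we always have $I(v)\le3N(v)$. So $\mathcal E^c$ contributes at most $6(nH)^2e^{-4\ell}\le1/L$ to $\Gamma$.

We now work on $\mathcal E$, where $|N(v)/N^0(v)-1|\le3\alpha$ at all nodes, including pairs. Let
$$\psi(t)=\frac{(t-1)_+^{\ell+1}}{\ell+1}.$$
Since $c_v-1=N(v)^{-1/\ell}\ge1/e$,
$$\psi'(t)\ge\frac1{2N(v)}\ \text{ for }t\ge c_v-\frac1{6\ell},\qquad\psi''(t)\le\frac{5\ell}{N(v)}\ \text{ for }t\le c_v+\frac1{6\ell}.\tag{9}$$

Give each edge $(u,v)$ the potential $F^0\psi(F/F^0)$, where
$$F=(1-\chi_u)W(u)T^\zeta(u,v),\qquad F^0=N^0(u)T^{\zeta^0}(u,v).$$
Let $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ be the total potentials entering and leaving $v$. Write $\Psi_v(w)=N^0(v)\psi(w/N^0(v))$, which vanishes for $w\le N(v)/2$. We follow the potential through a node.

*Merging.* We have $\Psi_v(I(v))\le\mathrm{In}(v)$. At $v_0$ and $x_1$ the left side is zero. Elsewhere this is Jensen's inequality, because the incoming $F^0$ sum to $N^0(v)$.

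*Rounding and capping.* Rounding takes place where $\Psi_v=0$. For capping, note that $c_vN(v)/N^0(v)\ge c_v-6\alpha$. By (9),
$$\Psi_v(W(v))\le\Psi_v(I(v))-\frac{(I(v)-c_vN(v))_+}{2N(v)}.$$

*Splitting.* If $v$ is not a steered state, the rows of $T^\zeta$ and $T^{\zeta^0}$ at $v$ coincide, so $\mathrm{Out}(v)\le\Psi_v(W(v))$.

At a steered state $x$, put $t=W(x)/N^0(x)\le c_x+6\alpha\le2.1$ and $\varrho_o=b^\zeta(o|x)/b^{\zeta^0}(o|x)$. Since $|\zeta_{x,o}-\zeta^0_{x,o}|\le3|\sigma_{x,o}|$,
$$|\varrho_o-1|\le7\|\sigma_x\|_\infty\le4s.$$
Thus $t$ and $t\varrho_o$ are both at most $c_x+1/(6\ell)$. Expand $\psi(t\varrho_o)$ around $t$. The linear term averages to zero, because $\sum_ob^{\zeta^0}(o|x)\varrho_o=1$. By (9),
$$\mathrm{Out}(x)=N^0(x)\sum_ob^{\zeta^0}(o|x)\,\psi(t\varrho_o)\le\Psi_x(W(x))+600\,\ell\,\|\sigma_x\|_2^2.$$

Sum the three inequalities over all nodes, and use $\sum_v\mathrm{In}(v)=\sum_v\mathrm{Out}(v)$. On $\mathcal E$, this gives
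$$\sum_v\frac{(I(v)-c_vN(v))_+}{N(v)}\le1200\,\ell\sum_{x\text{ steered}}\|\sigma_x\|_2^2,$$
which proves (8).

**Step 5: conclusion.** Insert (8) into (7). The coefficient of $J$ is negative. So is that of $\Sigma$, because $\Lambda/288>9/(2s^2)+1200\,\ell L$. Hence $N(v_0)\widetilde Y(v_0)\le4\ell+4<L$, which completes the induction. ∎

### A.4 Proof of Theorem 1

Fix $\beta$. We introduce a counterpart of (2) in the true MDP, with a tripled penalty. Let $U(\bot)=0$ and $Q(x,a)=\mathbb E[r+U(x')\mid x,a]$. For $x\notin G$, set $U(x)=\sum_a\pi_b(a|x)Q(x,a)$. For $x\in G$, set
$$U(x)=\max_q\Big\{\sum_oq(o)Q(x,o)-3\lambda\hat\kappa_x(q)\Big\},\qquad Q(x,o)=\sum_{a\in o}\frac{\pi_b(a|x)}{b(o|x)}Q(x,a).$$
By the Markov property, $Q(x,o)=\mathbb E[R+U(y)]$ for an excursion from $(x,o)$.

**Lemma 4.** *With probability at least $1-2e^{-\ell}$, both $\hat U(x_1)-\rho(\hat\pi_\beta)$ and $U(x_1)-\hat U(x_1)$ are at most $3\beta+\lambda/n$.*

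*Proof.* Let $\Phi(u,w)=\Phi_1(u)+\Phi_2(w)$, where
$$\Phi_1(u)=u+\beta u^2,\qquad\Phi_2(w)=-(1+4\beta)w+\beta w^2.$$
On $[0,1]$, both functions are convex and $2$-Lipschitz, with $\Phi_1'\ge1$ and $\Phi_2'<0$. Also $\Phi(u,w)\ge u-w-3\beta$. If $R,u,w\ge0$ and $R+u,R+w\le1$, then
$$\Phi(R+u,R+w)-\Phi(u,w)=\beta R\,(2R+2u+2w-4)\le0.\tag{10}$$

Take the two functions $(u,w)$ to be either $(\hat U,V^{\hat\pi_\beta})$ or $(U,\hat U)$. Extend each to pairs by its $Q$-values. Let $\eta=\beta/256$ and $Y(v)=\eta\,\Phi(u(v),w(v))$. We check the assumptions of Proposition 1.

*Assumption (A).* Reveal the excursion sequences pair by pair, from the last layer to the first. When $z$ is reached, $u$ and $w$ are determined on all later layers, and the excursions from $z$ are fresh. In both cases, one of $u(z),w(z)$ is an empirical mean of $m(z)$ backup targets and the other is an exact expectation.

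For $\theta\le2N(z)$, we have $\theta\eta\le\beta m(z)/8$. Apply Lemma 2 to the empirical mean and Jensen's inequality to the expectation, and then use (10). Conditionally on what has been revealed,
$$\mathbb E\,e^{\theta Y(z)}\le\exp\Big(\theta\eta\,\mathbb E\,\Phi\big(R+u(y),R+w(y)\big)\Big)\le\exp\Big(\theta\sum_yT(z,y)Y(y)\Big),$$
where we used $\Phi(0,0)=0$ at $\bot$. Iterating over the pairs gives (A).

*Assumption (B).* Let $q$ attain the maximum that defines $u(x)$. Let $\bar u$ and $\bar w$ be the $q$-averages of $u(x,\cdot)$ and $w(x,\cdot)$.

- In the first case, $u(x)=\bar u-\lambda\hat\kappa_x(q)$ and $w(x)=\bar w$.
- In the second case, $u(x)=\bar u-3\lambda\hat\kappa_x(q)$ and $w(x)\ge\bar w-\lambda\hat\kappa_x(q)$.

In both cases, the derivative bounds and convexity give
$$\Phi(u(x),w(x))\le\Phi(\bar u,\bar w)-\lambda\hat\kappa_x(q)\le\sum_oq(o)\,\Phi(u(x,o),w(x,o))-\lambda\hat\kappa_x(q).$$
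This implies (B), because $\hat N(x)\le2N(x)$ and $\eta\lambda/2=c_0\ell^4/512\ge\Lambda$.

Proposition 1 now gives $\Phi(u(x_1),w(x_1))\le8\ell/(\eta n)\le\lambda/n$ in each case. The bound $\Phi(u,w)\ge u-w-3\beta$ concludes the proof. ∎

**Lemma 5.** *Every policy $\pi$ satisfies $U(x_1)\ge\rho(\pi)-2\beta-14\lambda K(\pi)$.*

*Proof.* Fix $x$ and omit it from the policies. Write $\kappa=\kappa_x(\pi)$, let $j$ attain its minimum, and put $\iota_a=(\sqrt{\pi(a)}-j\sqrt{\pi_b(a)})^2$.

*Projection onto the options.* For $x\in G$, let $q(o)=\sum_{a\in o}\pi(a)$, and let $\pi'$ be the action distribution obtained by playing $q$. The reverse triangle inequality gives
$$\big(\sqrt{q(o)}-j\sqrt{b(o|x)}\big)^2\le\sum_{a\in o}\iota_a.$$
Also $\hat N(x,o)\ge\frac12\max\{N(x,a),1\}$ for $a\in o$. Hence $\hat\kappa_x(q)\le2\kappa$.

For $x\notin G$, let $\pi'=\pi_b$, and regard $\mathcal B(x)=\mathcal A$ as a single option. In both cases,
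$$U(x)\ge\sum_a\pi'(a)Q(x,a)-6\lambda\kappa.$$

*Distance to the projection.* Let $h=\|\sqrt\pi-\sqrt{\pi'}\|_2$. If $\mathcal B(x)$ is empty, then $h=0$. Otherwise $\pi$ and $\pi'$ differ only on the option $o^*$ that contains $\mathcal B(x)$. On $o^*$, the vector $\sqrt{\pi'}$ is the nonnegative multiple of $\sqrt{\pi_b}$ with the same norm as $\sqrt\pi$. By the triangle inequality, for every $t\ge0$,
$$h^2\le4\sum_{a\in o^*}\big(\sqrt{\pi(a)}-t\sqrt{\pi_b(a)}\big)^2.$$

Actions in $\mathcal B(x)$ have $N(x,a)\le2\tau$, so $\sum_{a\in\mathcal B(x)}\iota_a\le2\tau\kappa$. If $o^*=\mathcal B(x)$, the choice $t=j$ gives $h^2\le8\tau\kappa$.

Otherwise $o^*=\mathcal B(x)\cup\{a^\circ\}$, with $b(\mathcal B(x)|x)\le2\tau/N(x)$ and $N(x,a^\circ)\ge1$. Choose $t=\sqrt{\pi(a^\circ)/\pi_b(a^\circ)}$. The term of $a^\circ$ vanishes, and $(t-j)^2/N(x)=\iota_{a^\circ}/N(x,a^\circ)\le\kappa$. Therefore
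$$h^2\le8\sum_{a\in\mathcal B(x)}\iota_a+8\,b(\mathcal B(x)|x)\,(t-j)^2\le32\tau\kappa.$$

*Summation along the trajectory.* Let $\bar Q$ and $\sigma^2$ be the mean and variance of $Q(x,\cdot)$ under $\pi$. We have the identity
$$\pi-\pi'=2\sqrt\pi\,(\sqrt\pi-\sqrt{\pi'})-(\sqrt\pi-\sqrt{\pi'})^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_a\big(\pi(a)-\pi'(a)\big)\big(Q(x,a)-\bar Q\big)\le2h\sigma+h^2\le\frac{\beta\sigma^2}2+\frac{3h^2}\beta.$$
Since $96\tau/\beta\le\lambda$, we get $U(x)\ge\bar Q-\beta\sigma^2/2-7\lambda\kappa$.

Let $f(t)=(1+2\beta)t-\beta t^2$. It is concave, with $1\le f'\le2$ on $[0,1]$. Hence
$$\begin{aligned}f(U(x))&\ge f(\bar Q)-\beta\sigma^2-14\lambda\kappa=\sum_a\pi(a)f(Q(x,a))-14\lambda\kappa\\&\ge\mathbb E_\pi\big[r+f(U(x'))\mid x\big]-14\lambda\kappa_x(\pi).\end{aligned}$$
Summing along a trajectory of $\pi$ gives $f(U(x_1))\ge\rho(\pi)-14\lambda K(\pi)$. Finally, $f(t)\le t+2\beta$. ∎

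*Proof of Theorem 1.* Consider the intersection of four events:

- the event of Lemma 1;
- every pair has enough excursions;
- the event of Lemma 4 holds for each of the at most $n$ values of $\beta$;
- $|\bar\rho-\rho(\pi_b)|\le\sqrt{\ell/n}$.

The last event fails with probability at most $2e^{-2\ell}$ by Hoeffding's inequality. The total failure probability is at most $\delta/10+2ne^{-\ell}+2e^{-2\ell}\le\delta$.

On this intersection, Lemmas 4 and 5 give, for every $\beta$ in the grid and every $\pi$,
$$\rho(\hat\pi_\beta)\ \ge\ \underline\rho_\beta\ \ge\ \rho(\pi)-8\beta-\frac{14c_0\ell^4}\beta\Big(K(\pi)+\frac1n\Big).\tag{11}$$

If the safety test succeeds, then $\rho(\hat\pi)\ge\max_\beta\underline\rho_\beta\ge\rho(\pi_b)$. If it fails, then $\rho(\hat\pi)=\rho(\pi_b)\ge\max_\beta\underline\rho_\beta-2\sqrt{\ell/n}$. This proves safety, and in both cases
$$\rho(\hat\pi)\ge\max_\beta\underline\rho_\beta-2\sqrt{\ell/n}.$$

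Given $\pi$, let $\beta^*=\ell^2\sqrt{K(\pi)+1/n}$, so that $\beta^*\ge2/n$. If $\beta^*\ge1/4$, the claim is trivial for $c\ge4$. Otherwise the grid contains a point of $[\beta^*/2,\beta^*]$. Applying (11) at that point gives $\rho(\pi)-\rho(\hat\pi)\le(10+28c_0)\beta^*$. ∎

### A.5 Proof of Corollary 1

It suffices to bound $K(\pi)$.

(a) Use $j=1$ at unchanged states and $j=0$ at changed ones. A changed state with chosen action $a$ contributes $d^\pi(x,a)/\max\{N(x,a),1\}\le C/n$. So $K(\pi)\le kC/n$.

(b) The choice $j=1$ gives $\kappa_x(\pi)\le\|w(x,\cdot)\|_2^2/N(x)$ whenever $N(x)>0$. Changed states with $N(x)=0$ have $d^\pi(x)=0$. So $K(\pi)\le C\|w\|_2^2/n$.

(c) We have $(\sqrt\pi-\sqrt{\pi_b})^2\le(\pi-\pi_b)^2/p$. Hence
$$\kappa_x(\pi)\le\frac1p\sum_ae(x,a)^2\big(\pi(a|x)-\pi_b(a|x)\big)^2\le\frac{\epsilon_0^2}p.$$
Since $\sum_xd^\pi(x)=H$, we get $K(\pi)\le H\epsilon_0^2/p$. ∎

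### A.6 Proof of Theorem 2

Take $H=2$ and three actions. From $x_1$, every action leads with zero reward to a uniform choice among $k$ states. In each of these, the baseline plays the actions with probabilities $1/C$, $1/C$ and $1-2/C$.

The third action pays $0$. The first two pay Bernoulli rewards with means $1/2+\Delta$ and $1/2-\Delta$, where $\Delta=\frac1{16}\sqrt{kC/n}$. Their order is drawn uniformly and independently in each state. Let $\pi$ follow the baseline at $x_1$ and pick the better action elsewhere. It satisfies the conditions of Corollary 1(a), and $K(\pi)\le kC/n$.

Consider two instances that differ in the order at one state. The relative entropy between the laws of their data is at most
$$2n\cdot\frac2{kC}\cdot16\Delta^2=\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $F\in[0,1]$ be the probability that $\hat\pi$ misses the better action, averaged over the $k$ states. Applying the two-point testing bound in each state gives $\mathbb EF\ge1/4$. Hence $\mathbb P(F\ge1/8)\ge1/7$ for some fixed choice of orders. On that event, $\rho(\pi)-\rho(\hat\pi)\ge2\Delta F\ge\Delta/4$. ∎

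### A.7 Proof of Theorem 3

Take $\mathcal A=\{0,1\}$ and the uniform baseline. Each of the layers $2,\dots,H$ has states $(i,\sigma)$, with a lane $i\le S/2$ and a bit $\sigma$.

Action $a$ at $x_1$ leads to $(i,a)$ with $i$ uniform. In a layer $2\le h<H$, both actions lead from $(i,\sigma)$ to $(i,\sigma\oplus w_{i,h})$. The only reward is $\sigma$, paid in layer $H$.

Draw a uniform bit $\vartheta$. Then draw the bits $w_{i,h}$ uniformly, subject to $\bigoplus_hw_{i,h}=\vartheta$ in every lane. The policy $\pi$ that plays $1\oplus\vartheta$ at $x_1$ and follows the baseline elsewhere has $\rho(\pi)=1$, $k=1$ and $C=2$.

The baseline distribution is uniform in each layer, so the sampled state-action pairs are independent of $(\vartheta,w)$. A given lane is sampled in a given layer with probability at most $1/2$, independently across layers. The probability that some lane is sampled in all of the layers $2,\dots,H-1$ is therefore at most $(S/2)\,2^{-(H-2)}\le1/10$.

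Outside this event, the bits $w_{i,h}$ revealed by the data are independent and uniform for either value of $\vartheta$. The output is then independent of $\vartheta$ and has expected return $1/2$. The expected gap to $\pi$ is thus at least $0.45$ on average over $(\vartheta,w)$, and hence for some fixed choice of them. ∎
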